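# On the Compilability of Finding Next-Best Abductive Explanations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A problem of abduction is preprocessed, with no time limit, into a data structure of polynomial size. Can its explanations then be generated efficiently, if the data structure is free to break ties? For arbitrary theories, generating each explanation from the previous one alone is impossible unless coNP ⊆ NP/poly. With working memory, the question becomes one of average-case complexity. If super-bits (pseudorandom generators secure against nondeterministic circuits) exist, even output-polynomial listing is impossible, already for Horn theories with two literals per clause. If the polynomial hierarchy is easy on average in the errorless sense, every problem can be compiled so that its explanations are listed best first, with polynomial delay and polynomial space. The last two results also hold for listing the models of CNF formulae.

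## 1 Introduction

Abduction reasons from effects to their possible causes. A printer that produces blank pages may be out of ink, have a clogged nozzle, or be receiving empty files. A technician tests the most plausible cause first and moves on if the test is negative. A diagnostic system therefore has to deliver a sequence of explanations, whose length is not known in advance.

Eiter and Gottlob [11] classified the main decision problems of propositional abduction. The generation of all explanations was studied by Eiter and Makino [12] for Horn theories, and by Creignou et al. [9] within a general theory of hard enumeration. Farhat [13] studies how supplied solutions change the difficulty of arbitrary search problems. None of these results concerns unlimited preprocessing.

Liberatore and Schaerf [24] proved that knowing some best explanations leaves abduction intractable. They also asked whether other data saved during the first search could speed up the later ones. The compilability classes of Cadoli et al. [6] consist of decision problems, so their answer is about verification: a polynomial data structure does not make it easy to check a proposed explanation, unless the polynomial hierarchy collapses. This does not settle the question about search:

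- in verification the user chooses the candidate, and a reduction can write a hard instance into it;
- in search the data structure chooses which of many equally good explanations comes next, and it can postpone any given one for exponentially long.

The usual proofs of non-compilability [6, 23, 24] need a part of the input that arrives after preprocessing and carries the hard instance. Listing explanations has no such part. The knowledge compilation map [10] has a similar gap. Its lower bounds based on clausal entailment do not apply to a representation that is only required to support model enumeration.

This article gives lower and upper bounds for the search question. To our knowledge, neither kind was known for arbitrary data structures that may choose the order of the solutions. The table says when efficient generation from a polynomial data structure is possible. The hypotheses $E_{PH}$ and $E_{NP}$, defined in Section 2.3, state that the polynomial hierarchy, respectively NP, is easy on average.

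| The generator keeps | Arbitrary theories | Horn theories |
|---|---|---|
| the last explanation only | no, unless coNP ⊆ NP/poly | no if super-bits exist; yes under $E_{PH}$ or $E_{NP}$ |
| polynomial memory, or all explanations found | no if super-bits exist; yes under $E_{PH}$ | no if super-bits exist; yes under $E_{PH}$ or $E_{NP}$ |

The upper left entry (Theorem 1) covers every method that moves between explanations along edges recognized by a small circuit, even a nondeterministic one. The other negative entries (Theorems 2 and 3) remain true if the data structure may grow by a factor $m^\gamma$, where $m$ is the number of explanations and $\gamma<1/4$.

The positive entries (Theorems 4 and 5) show why an average-case assumption appears. Extending Theorem 1 to generators with polynomial memory would derive the average-case hardness of the polynomial hierarchy from coNP ⊄ NP/poly. The implications of this kind that we know of start from nearly exponential worst-case hardness [18].

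## 2 Definitions

The basic notions are those of [24].

**Definition 1.** A *problem of abduction* $P=\langle H,M,T\rangle$ consists of disjoint sets of variables $H$ (hypotheses) and $M$ (manifestations) and a propositional formula $T$. Its *explanations*, or *solutions*, are

$$SOL(P)=\{A\subseteq H \mid A\cup\{T\}\text{ is consistent and }A\cup\{T\}\models M\}.$$

The problem is *Horn* if $T$ is a conjunction of Horn clauses, and *binary Horn* if these have at most two literals each. For Horn problems, membership in $SOL(P)$ can be tested in polynomial time.

### 2.1 Next-Best Solutions

Explanations are compared by a preorder $\preceq$. This is cardinality, inclusion, or the void preorder, under which all explanations are minimal.

**Definition 2.** For $K\subseteq SOL(P)$, the *next-best solutions* are

$$NEXT\_SOL_\preceq(P,K)=\min(SOL(P)\setminus K,\preceq).$$

These are the second-best solutions of [24], except that $K$ may contain non-minimal solutions, so that the step can be repeated.

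A *best-first list* contains every explanation once, in order of nondecreasing cardinality. Each entry is next-best after the earlier ones under all three preorders. Our upper bounds produce best-first lists. Our lower bounds use problems whose explanations all have the same cardinality. The choice of preorder therefore affects none of the results.

### 2.2 Use of Additional Information

The data structure $D$ is an arbitrary string depending on $P$. In particular, it may contain the first explanations and anything learned while finding them. It is not recomputed after each step, since it could then simply contain the next explanation.

**Definition 3.** *Next-best search is compilable* for a class of problems if there are an algorithm $E$ and a polynomial $p$ with the following property. Every $P$ in the class has a string $D$ of length at most $p(|P|)$ such that, for all $K\subseteq SOL(P)$, the computation $E(P,D,K)$ returns a next-best solution, or reports that there is none, in time $p(|P|+|K|)$.

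One of the lower bounds applies to a weaker requirement.

**Definition 4.** *Listing is $\gamma$-compilable* for a class of problems if there are an algorithm $E$ and a polynomial $p$ with the following property. Every $P$ in the class, with $m=|SOL(P)|$, has a string $D$ of length at most $p(|P|)(m+1)^\gamma$ such that $E(P,D)$ outputs $SOL(P)$, in any order, and halts in time $p(|P|+m)$.

Many enumeration methods, such as reverse search [2], obtain each solution from a single earlier one.

**Definition 5.** A *traversal* of $P$ consists of a list of explanations, called roots, and a nondeterministic circuit accepting a relation $A\to A'$ on subsets of $H$, such that:

1. if $A$ is an explanation and $A\to A'$, then $A'$ is an explanation;
2. every explanation is reachable from a root.

Its size is the total size of the roots and the circuit.

A *successor circuit* is a deterministic circuit that maps each entry of some list of all explanations to the following one, and signals the end of the list. It is stored together with the first entry, and so is a special traversal. Generation by iteration has been studied, without unlimited preprocessing, in [8, 17].

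A best-first successor circuit of polynomial size produces a best-first list with polynomial delay and space. Producing a best-first list with polynomial delay from a polynomial $D$ makes next-best search compilable: return the first entry outside $K$. This in turn makes listing $0$-compilable.

### 2.3 Computational Complexity

Circuits have fan-in two, and their size is the length of their description. A *$\Sigma_k$-circuit* has free inputs and $k$ alternating blocks of quantified inputs, the first existential. It defines a set of values of its free inputs. $\Pi_k$-circuits are dual. A $\Sigma_1$-circuit is also called *nondeterministic*, and the satisfying values of its quantified inputs are *witnesses*. The *density* of $W\subseteq\{0,1\}^\ell$ is $|W|/2^\ell$. Logarithms are binary.

The inclusion coNP ⊆ NP/poly collapses the polynomial hierarchy PH to its third level [30]. Our average-case hardness assumption is due to Rudich [28], who conjectured it in an exponentially strong form.

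**Definition 6.** A *super-bit* is a family of polynomial-size circuits $G_n:\{0,1\}^n\to\{0,1\}^{n+1}$ such that, for every polynomial-size family of nondeterministic circuits $C_n$, the difference

$$\Pr_v[C_n\text{ accepts }v]-\Pr_u[C_n\text{ accepts }G_n(u)]$$

is eventually below every inverse polynomial. Here $u$ and $v$ are uniform.

A language is *easy on average* for a family of distributions if some polynomial-size circuits answer "yes", "no" or "don't know", are never wrong, and answer "don't know" with probability at most $1/4$. We use two hypotheses.

- $E_{PH}$: every language in PH is easy on average for the uniform distribution.
- $E_{NP}$: every language in NP is easy on average for every family of distributions sampled by polynomial-size circuits.

The first follows from the standard hypothesis DistPH ⊆ AvgP; see [4, 18].

Two standard facts are used repeatedly.

1. *Hashing.* There are $k$-wise independent families of functions between bit strings of given lengths, whose members have circuits of size polynomial in $k$ and those lengths.
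2. *Sampling.* Given $2^n$ functions from a probability space to $[0,B]$, a single sample of $O(nB^2/\eta^2)$ points estimates all their means within $\eta$. This follows from Hoeffding's inequality and a union bound.

## 3 From One Solution to the Next

All lower bounds rely on turning a set of strings into a set of explanations.

**Lemma 1.** *From a circuit defining $W\subseteq\{0,1\}^\ell$ one can build in polynomial time:*

*(a) a problem of abduction, if the circuit is a $\Pi_1$-circuit;*

*(b) a binary Horn problem, if the circuit has no quantifiers.*

*In both cases the explanations have equal cardinality, and correspond to the elements of $W$ by a bijection computable in polynomial time in both directions.*

*Proof.* (a) Let $W=\{z\mid\forall v\ C(z,v)=1\}$. Let $\Gamma$ be the clauses defining one variable for each gate of $C$, with $o$ the output variable. Put $H=\{h_t^0,h_t^1\mid 1\le t\le\ell\}$, $M=\{e_0,\dots,e_\ell\}$ and

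$$T=\Gamma\wedge(o\to e_0)\wedge\bigwedge_{t=1}^{\ell}\big[(h_t^1\to z_t)\wedge(h_t^0\to\neg z_t)\wedge(h_t^0\to e_t)\wedge(h_t^1\to e_t)\big].$$

A set containing both $h_t^0$ and $h_t^1$ is inconsistent with $T$. If a consistent set contains neither, any of its models remains a model when $h_t^0,h_t^1,e_t$ are made false, so $e_t$ is not entailed. Every explanation is therefore of the form $A_z=\{h_t^{z_t}\mid 1\le t\le \ell\}$. Such a set is consistent with $T$ and entails $e_1,\dots,e_\ell$. It entails $e_0$ exactly when $C(z,v)=1$ for all $v$.

(b) A *row* of a gate is an assignment to the gate and its predecessors that respects its operation. A row of an input is either of its two values. For the output node, keep only the rows that give it value 1.

Take a hypothesis for each row and a manifestation $e_g$ for each node $g$. The theory says that each row of $g$ implies $e_g$. It also contains $\neg h\vee\neg h'$ whenever the rows $h,h'$ disagree on some node. Distinct rows of the same node disagree. An explanation thus consists of exactly one row per node, all in agreement, and these are the accepting computations. ∎

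The paths of a traversal may be exponentially long, so they are not short certificates. The next lemma cuts them into short pieces, as in Pugh's skip lists [27].

**Lemma 2.** *Let $W\subseteq\{0,1\}^n$ be the vertex set of a directed graph in which every vertex is reachable from a set of roots. There is a circuit $f$, of size polynomial in $n$ alone, such that $W'=\{z\in W\mid f(z)=0\}$ satisfies:*

1. *$|W'|\le\frac34|W|$;*
2. *every vertex is reachable in at most $n+1$ steps from a root or from an element of $W'$.*

*Proof.* Fix a simple path from a root to each vertex. Draw $f:\{0,1\}^n\to\{0,1\}$ from an $(n+2)$-wise independent family.

If a path has at least $n+2$ vertices, its last $n+2$ all lie outside $W'$ with probability $2^{-n-2}$. The second condition therefore fails with probability at most $1/4$. The expected size of $W'$ is $|W|/2$, so by Markov's inequality the first fails with probability at most $2/3$. Since $1/4+2/3<1$, some $f$ satisfies both. ∎

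Unlike in a skip list, there is no efficient way of jumping between elements of $W'$ along the old paths. However, $W'$ is the solution set of another small problem of abduction, which has a traversal of its own. That problem mentions $f$ but not the old traversal. Its size therefore grows only additively when the construction is repeated.

**Theorem 1.** *All problems of abduction have traversals of polynomial size if and only if* coNP ⊆ NP/poly. *In particular, they do not all have successor circuits of polynomial size unless* PH *collapses.*

*Proof.* Suppose that polynomial traversals exist. Let $L\in$ coNP and $W_0=L\cap\{0,1\}^n$.

Given a $\Pi_1$-circuit for $W_j$, let $P_j$ be the problem of Lemma 1(a), and identify its explanations with $W_j$. Take a polynomial traversal $\to_j$ of $P_j$ and apply Lemma 2 to it. This gives

$$W_{j+1}=\{z\in W_0\mid f_0(z)=\dots=f_j(z)=0\}.$$

Since $(3/4)^{3n}2^n<1$, the set $W_{3n}$ is empty. Each $W_j$ is defined by the circuit for $W_0$ and at most $3n$ circuits from Lemma 2. One polynomial in $n$ therefore bounds the sizes of all the $P_j$ and of their traversals.

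A *certificate* for $z$ starts at a root of some $P_j$ and reaches $z$ in at most $3n(n+1)$ steps. Each step belongs to a relation $\to_i$ with $i\le j$ and comes with its witness. The indices $i$ must be nonincreasing. A polynomial-size circuit containing the traversals can check this.

A step of $\to_i$ from an element of $W_i$ stays in $W_i$, and $W_i\subseteq W_{i'}$ for $i'\le i$. Hence every certified string is in $W_0$.

Conversely, let $z\in W_0$. It is reached in at most $n+1$ steps of $\to_0$ from a root of $P_0$ or from an element of $W_1$. In the second case, repeat the argument for that element in $W_1$, and so on. This ends at a root because $W_{3n}$ is empty. Hence $z$ has a certificate, and $L\in$ NP/poly.

For the other direction, being an explanation is the conjunction of an NP condition and a coNP condition. If coNP ⊆ NP/poly, a small nondeterministic circuit can accept $A\to A'$ exactly when $A'$ is an explanation. One root suffices, or none if there are no explanations. ∎

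## 4 Using All Known Solutions

The proof of Theorem 1 restarts the generator at an arbitrary explanation. This cannot be done if the generator has memory, since its state at that point is unknown. Running it from the start on the problem $P_0$ only decides $L$ in exponential time with polynomial advice.

We use instead problems with polynomially many explanations, but many more than $D$ has bits. Each problem describes a batch of instances of an NP language. The batch needs a description much shorter than its length, for otherwise $D$ could store all the answers. In this respect the setting differs from the results on explicitly given tuples of instances in [1, 15]. The batch combines a Nisan–Wigderson design [26] with a pairwise independent shift, a kind of combination used by Impagliazzo and Wigderson [20].

**Lemma 3.** *Let $n\ge2$, let $q$ be the power of two with $n\le q<2n$, and let $N=q^\kappa\le2^n$ with $\kappa\ge1$. There are strings $x_i(y)\in\{0,1\}^n$, for $N$ indices $i$ and seeds $y\in\{0,1\}^{nq+2n}$, computable by a circuit of size polynomial in $n$ alone, such that:*

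1. *for uniform $y$, the $x_i(y)$ are uniform and pairwise independent;*
2. *for every $i$ there is a bijection $(x,z)\mapsto y$, computable in size polynomial in $n$, for which $x_i(y)=x$;*
3. *under this bijection, if $z$ is fixed and $j\ne i$, then $x_j(y)$ depends on fewer than $\kappa$ bits of $x$.*

*Proof.* The indices are the polynomials of degree less than $\kappa$ over $GF(q)$. Regard $1,\dots,n$ as distinct points of this field. Let $\bar i\in GF(2^n)$ be the string of coefficients of $i$, padded with zeros. A seed consists of an $n\times q$ table of bits $Z$ and two elements $u,v\in GF(2^n)$. Put

$$x_i(y)=\big(Z[1,i(1)],\dots,Z[n,i(n)]\big)\oplus(u\bar i+v).$$

The first property holds even when $Z$ is fixed. For the second, let $z$ consist of $u$, $v$ and all entries of $Z$ except the $Z[t,i(t)]$. The equation $x_i(y)=x$ determines each missing entry from one bit of $x$. The third holds because distinct indices agree on fewer than $\kappa$ points. ∎

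For $L\subseteq\{0,1\}^n$, let $Y(y)=\{i\mid x_i(y)\in L\}$. The next lemma says that if $Y(y)$ can be recovered from a short string, with no false positives, then non-membership in $L$ can usually be certified.

The obstacle is that a guessed string may be a wrong one that omits the index of interest. We assign random scores to the strings so that such an omission usually costs at least one point. The loss is detected by comparing the average score with a stored expectation, an idea going back to Feigenbaum and Fortnow [14].

**Lemma 4.** *Let $0<\varepsilon<1/100$, $S\ge1$ and $N\ge60S^4/\varepsilon^3$. Suppose that a circuit of size $\sigma$ computes, from every $y$ and every $\alpha\in\{0,1\}^S$, a set $C(y,\alpha)\subseteq Y(y)$. Suppose also that, for all but a fraction $\varepsilon$ of the seeds, some $\alpha$ has $C(y,\alpha)=Y(y)$. Then a nondeterministic circuit of size polynomial in $\sigma,n,N$ agrees with the complement of $L$ on all but a fraction $100\varepsilon$ of the inputs.*

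*Proof.* Put $k=\lceil S/\varepsilon^2\rceil$, $\Omega=\lceil S/\varepsilon\rceil$ and $B=1+S\Omega$. Since $k\le 2S/\varepsilon^2$ and $B\le3S^2/\varepsilon$, we have

$$N\ge10Bk,\qquad N\ge2B^2/\varepsilon .$$

Let $I$ consist of $k$ independent uniform indices. Let $\omega_1,\dots,\omega_S$ be independent and uniform in $\{1,\dots,\Omega\}$. The *score* of $\alpha$ is $1+\sum_t\omega_t\alpha_t$. Call $\alpha$ *admissible* if $C(y,\alpha)\supseteq Y(y)\cap I$. Let $\Phi(y,I,\omega)\in[0,B]$ be the greatest score of an admissible string, or 0 if there is none. Let $\varphi$ be its expectation.

A *trial* is a random tuple $\tau=(i,z,I,\omega)$ with independent components, where $i$ and $z$ are uniform. An input $x$ and a trial determine a seed $y$ by Lemma 3, and hence a value of $\Phi$. If $x$ is uniform, then $y,i,I,\omega$ are independent and $y$ is uniform.

Define $\Psi(x,\tau)$ as the greatest score of an admissible $\alpha$ with $i\notin C(y,\alpha)$. It is 0 if there is no such $\alpha$, or if $i\in I$. Always $\Psi\le\Phi$. The proof has three steps.

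*First step: the mean of $\Phi$ hardly depends on $x$.* Let $g_i(x)=\mathbb E[\Phi-\varphi\mid x_i(y)=x]$ and $X_i=g_i(x_i(y))$. The $X_i$ have mean zero and are pairwise independent. Moreover $\mathbb E[(\Phi-\varphi)X_i]=\mathbb E[X_i^2]$. Therefore

$$0\le\mathbb E\Big[\big(\Phi-\varphi-\sum_iX_i\big)^2\Big]=\mathrm{Var}(\Phi)-\sum_i\mathbb E[X_i^2].$$

For fixed $x$ we have $\mathbb E_\tau\Phi-\varphi=\frac1N\sum_ig_i(x)$. By convexity, its mean square over $x$ is at most $B^2/N$. Chebyshev's inequality gives

$$|\mathbb E_\tau\Phi-\varphi|\le 1/10\tag{1}$$

for all but a fraction $100B^2/N\le50\varepsilon$ of the inputs.

*Second step: the mean of $\Psi$ separates the two answers.* If $x\notin L$, no set $C(y,\alpha)$ contains $i$. So $\Psi=\Phi$ unless $i\in I$, which has probability at most $k/N$. If (1) holds, then

$$\mathbb E_\tau\Psi\ge\varphi-1/10-Bk/N\ge\varphi-1/5.\tag{2}$$

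For the inputs in $L$, consider four events, with both $x$ and $\tau$ random. Each has probability at most $\varepsilon$.

- No string is admissible. This implies that no $\alpha$ has $C(y,\alpha)=Y(y)$.
- Two admissible strings attain the greatest score. The isolation lemma [25] says that, in a nonempty family of subsets of $S$ elements with independent uniform weights in $\{1,\dots,\Omega\}$, the heaviest set is unique with probability at least $1-S/\Omega$. It applies because admissibility does not depend on $\omega$.
- Some admissible $\alpha$ has $|Y(y)\setminus C(y,\alpha)|>\varepsilon N$. By a union bound, as in Occam's razor [3], this has probability at most $2^Se^{-\varepsilon k}\le e^{1-1/\varepsilon}\le\varepsilon$.
- None of the above occurs, and $i\in Y(y)\setminus C(y,\alpha^*)$, where $\alpha^*$ is the best admissible string. Here $\alpha^*$ depends only on $y,I,\omega$, and $i$ is independent of these.

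If $x\in L$ and none of the events occurs, then $i\in C(y,\alpha^*)$. Scores are positive integers and $\alpha^*$ is the unique maximizer, so $\Psi\le\Phi-1$.

By Markov's inequality, the inputs $x\in L$ with $\Pr_\tau[\Psi>\Phi-1]>1/10$ form a fraction at most $40\varepsilon$ of $\{0,1\}^n$. Every other $x\in L$ satisfying (1) has

$$\mathbb E_\tau\Psi\le\varphi+1/10-9/10=\varphi-4/5.\tag{3}$$

*Third step: the circuit.* Fix $O(nB^2)$ trials that estimate $\mathbb E_\tau\Psi$ within $1/10$ for every $x$. In a fixed trial with $i\notin I$, whether $j\in I$ belongs to $Y(y)$ depends on fewer than $\kappa$ bits of $x$. It can be read from a stored table with at most $N$ entries. The circuit can therefore test admissibility.

For each such trial, the circuit either claims score 0, or guesses an admissible $\alpha$ with $i\notin C(y,\alpha)$ and claims its score. Trials with $i\in I$ score 0. The circuit accepts if the average claim is at least $\varphi-1/2$.

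The largest possible claim in a trial is $\Psi$. So the circuit accepts when (2) holds and rejects when (3) holds. It errs on a fraction at most $90\varepsilon$ of the inputs. ∎

The data structure can now play the role of $\alpha$.

**Theorem 2.** *Fix $0\le\gamma<1/4$. Let $L\subseteq\{0,1\}^n$ be defined by a nondeterministic circuit of size $s$, and let $0<\delta<1$. In each of the following cases, a nondeterministic circuit of the stated size agrees with the complement of $L$ on all but a fraction $\delta$ of the inputs.*

*(a) If listing is $\gamma$-compilable for all problems of abduction, the size is polynomial in $s/\delta$.*

*(b) If listing is $\gamma$-compilable for binary Horn problems, the size is polynomial in $sb/\delta$, where $b\ge1$ bounds the mean number of witnesses of a uniform input.*

*Proof.* Assume $n\ge2$. Let $\varepsilon=\delta/100$, and put $b=1$ in case (a). The number $N=q^\kappa$ is chosen below.

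For a seed $y$, let $W_y$ be the set of pairs $(i,w)$ such that $w$ is a witness of $x_i(y)$. In case (a), also require $w$ to be the lexicographically first witness, which is a $\Pi_1$ condition. Lemma 1 turns $W_y$ into a problem $P_y$ of the required class. Its size is bounded by a polynomial in $s$ that does not depend on $N$.

The mean of $|W_y|$ is at most $bN$. For all but a fraction $\varepsilon$ of the seeds, $P_y$ therefore has at most $bN/\varepsilon$ explanations. For these seeds, the listing algorithm halts within a time bound polynomial in $sbN/\varepsilon$. Its data structure, padded unambiguously, fits in

$$S=\lceil p_1(s)(2bN/\varepsilon)^\gamma\rceil$$

bits, for a fixed polynomial $p_1$.

Define $C(y,\alpha)$ by running the algorithm on $P_y$ and the data structure encoded by $\alpha$, up to that time bound. Include $i$ if some output encodes a pair $(i,w)$ where $w$ is a witness of $x_i(y)$. This check ensures $C(y,\alpha)\subseteq Y(y)$ for every $\alpha$. For the seeds above, the correct data structure gives equality.

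Since $4\gamma<1$, the inequality $N\ge60S^4/\varepsilon^3$ holds for all $N$ above a threshold polynomial in $sb/\varepsilon$. Let $N$ be the first power of $q$ above it. If $N>2^n$, the truth table of $L$ is small enough. Otherwise, apply Lemma 4. ∎

Thus one NP language whose complement is mildly hard on average for nondeterministic circuits rules out compilation for arbitrary theories. For Horn theories, the language must also have few witnesses on average. Every super-bit provides the necessary hardness, by hashing in the manner of Impagliazzo and Levin [19].

**Theorem 3.** *If a super-bit exists, listing is not $\gamma$-compilable for binary Horn problems for any $\gamma<1/4$. In particular, next-best search is not compilable for them.*

*Proof.* Suppose that listing is $\gamma$-compilable, and let $G=G_n$. Put $c=\lceil\log(100(n+1))\rceil$. For $0\le j\le n$, consider instances $(f,g,z)$, where

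$$f:\{0,1\}^n\to\{0,1\}^j,\qquad g:\{0,1\}^{n+1}\to\{0,1\}^{n-j+c}$$

are affine maps given by their coefficients, and $z\in\{0,1\}^{n-j+c}$. A witness is a string $u$ with $f(u)=0$ and $g(G(u))=z$.

The mean number of witnesses is $2^{-c}$. By Theorem 2(b), a polynomial-size nondeterministic circuit $C_j$ recognizes the instances without witnesses, with error $\delta$. Choose the inverse polynomial $\delta$ so that

$$\eta:=\sqrt{\delta(2^{c+3}+1)}\le\frac1{100(n+1)}.$$

Let $\pi$ be a measure on strings $v\in\{0,1\}^{n+1}$, of total mass at most 1, with $\pi(v)\le2^{j+3-n}$ for all $v$. For uniform $f,g$, it induces a measure on instances $(f,g,g(v))$. The mean square of its ratio to the uniform measure is

$$2^{n-j+c}\sum_{v,v'}\pi(v)\pi(v')\Pr_g[g(v)=g(v')]\le2^{c+3}+1.$$

By Cauchy–Schwarz, the instances on which $C_j$ errs have induced mass at most $\eta$.

Test a string $v$ by drawing $f_j,g_j$ for every $j$, and accepting if every $C_j$ accepts $(f_j,g_j,g_j(v))$.

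A uniform $v$ is outside the range of $G$ with probability at least $1/2$. In that case, each instance has a witness with probability at most $2^{-c}$. The uniform measure satisfies the bound on $\pi$ for every $j$. The test therefore accepts with probability at least $1/2-(n+1)(2^{-c}+\eta)\ge0.48$.

Now let $v=G(u)$ for a uniform $u$. If $v$ has $a$ preimages, give it level $j=\max(0,\lfloor\log a\rfloor-2)$. The distribution of $v$ restricted to level $j$ satisfies the bound on $\pi$. If $j=0$, the $j$-th instance has a witness. Otherwise the expected number of preimages with $f_j=0$ is at least 4, and by Chebyshev's inequality there is one with probability at least $3/4$. The test accepts with probability at most $1/4+(n+1)\eta\le0.26$.

Some fixed choice of the maps preserves the difference of $0.22$. This gives a polynomial-size nondeterministic circuit for every $n$, contradicting Definition 6. ∎

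## 5 When Additional Information Helps

We now show that compilation is possible if the relevant classes are easy on average. The conclusions hold for every problem of abduction in the class considered, and every explanation is produced.

The hypotheses are used through the following property.

> $Sup_k$: there is a polynomial $p$ such that every set of density at most $1/4$ defined by a $\Sigma_k$-circuit of size $s$ is contained in a set of density at most $1-1/p(s)$ defined by an ordinary circuit of size $p(s)$.

**Lemma 5.** *$E_{NP}$ implies $Sup_1$, and $E_{PH}$ implies $Sup_k$ for all $k\ge1$.*

*Proof.* Assume $E_{NP}$. Among the $\Sigma_1$-circuits of size $s$ and density at most $1/4$, choose one, $C_s$, that needs the largest ordinary circuit for a superset of density at most $1/2$. Apply the hypothesis to the language $\{(C,z)\mid C\text{ accepts }z\}$ and the distribution $(C_s,z)$ with $z$ uniform. Reading "don't know" as "yes" gives such a superset in polynomial size.

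Assume $E_{PH}$. Let $Q$ be a nonempty set of density at most $1/4$, defined by a $\Sigma_k$-circuit of size $s$. Regard all circuits of size $s$ as having $s$ free inputs, the extra ones being ignored.

The density of a set defined by a $\Sigma_k$-circuit can be approximated within any constant factor in polynomial time with a PH oracle [29]. Hence some PH predicate of circuits, which we call being *sparse*, holds when the density is at most $1/4$ and fails when it exceeds $1/2$.

Put $t=s+2$. Consider the PH language of tuples $(z_1,\dots,z_t)$ of $s$-bit strings that are all accepted by one sparse circuit of size $s$. Its density is at most $2^s2^{-t}=1/4$. By $E_{PH}$, a polynomial-size circuit $B$ accepts all these tuples, and has density at most $1/2$.

Let $\beta(z_1,\dots,z_j)$ be the acceptance probability of $B$ when the remaining strings are uniform. Successively choose $z_j\in Q$ so as to *minimize* this value. It starts at no more than $1/2$ and ends at 1, so at some step $j$ it increases by at least $1/(2t)$. Write $\beta_0=\beta(z_1,\dots,z_{j-1})$ and $\beta_1(z)=\beta(z_1,\dots,z_{j-1},z)$. By minimality, $\beta_1(z)\ge\beta_0+1/(2t)$ for all $z\in Q$. Over uniform $z$, the mean of $\beta_1(z)$ is $\beta_0$.

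Fix a sample that estimates $\beta_1(z)$ within $1/(8t)$ for all $z$. Accept $z$ if the estimate is at least $\beta_0+3/(8t)$. All of $Q$ is accepted, and every accepted string has $\beta_1(z)\ge\beta_0+1/(4t)$. By Markov's inequality, the accepted strings have density at most

$$\frac{\beta_0}{\beta_0+1/(4t)}\le1-\frac1{4t}.$$

Finally, fix the ignored inputs to the values that minimize the density. ∎

The next three lemmas are nonuniform counterparts of tools of Hirahara [18]: the direct product generator, language compression, and universal heuristic schemes. We prove the forms needed here, which apply to every circuit and lose only a polynomial factor.

Let $B$ be a predicate on pairs $(R,b)$, where $R$ is an $r\times\ell$ matrix over $GF(2)$ and $b\in\{0,1\}^r$. Say that $B$ *$\varepsilon$-pins* $w\in\{0,1\}^\ell$ if it accepts $(R,Rw)$ for all $R$, but rejects at least a fraction $\varepsilon$ of all pairs.

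**Lemma 6.** *Take at most $2^\lambda$ pairs $(B,w)$ in which $B$ $\varepsilon$-pins $w$. There are matrices $R_1,\dots,R_t$ and oracle circuits $F_1,\dots,F_t$ such that every pair satisfies $F_a^B(R_aw)=w$ for some $a$. Their number and size are polynomial in $r,\ell,\lambda,1/\varepsilon$.*

*Proof.* Fix a pair. Let $p_j$ be the probability that $B$ accepts $(R,b)$ when $R$ is uniform, the first $j$ bits of $b$ are those of $Rw$, and the others are uniform. Then $p_r-p_0\ge\varepsilon$.

Choose $j\in\{1,\dots,r\}$, a matrix $R$ and bits $c_j,\dots,c_r$ at random. Given $Rw$, predict the inner product $\langle\rho,w\rangle$ as follows. Replace row $j$ of $R$ by $\rho$. Evaluate $B$ on this matrix and the string made of the first $j-1$ bits of $Rw$ followed by $c_j,\dots,c_r$. Answer $c_j$ if $B$ accepts, and $1-c_j$ otherwise.

For fixed $j$ and uniform $\rho$, the answer is right with probability $1/2+p_j-p_{j-1}$. The mean advantage is thus at least $\varepsilon/r$. With probability at least $\varepsilon/r$ over the initial choices, the advantage over $\rho$ is at least $\varepsilon/(2r)$.

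The Goldreich–Levin algorithm [16], given a predictor of $\langle\rho,w\rangle$ with advantage $\theta$, runs in time polynomial in $\ell/\theta$ and outputs a list that contains $w$ with probability at least $1/2$. Run it and return a random entry. Altogether, $w$ is recovered from $Rw$ with probability at least $1/p$, where $p$ is polynomial in $r,\ell,1/\varepsilon$.

Take $t=\lceil(\lambda+1)p\rceil$ independent settings of all the random choices. They all fail on a given pair with probability less than $2^{-\lambda}$. Some such collection therefore serves every pair. ∎

**Lemma 7.** *Assume $Sup_k$. Let a $\Sigma_k$-circuit of size $s$ define a nonempty set $W\subseteq\{0,1\}^\ell$. There are circuits*

$$Enc:\{0,1\}^\ell\to\{0,1\}^d,\qquad Dec:\{0,1\}^d\to\{0,1\}^\ell$$

*of size polynomial in $s$, such that $2^d\le\mathrm{poly}(s)|W|$ and $Dec(Enc(w))=w$ for all $w\in W$. In particular, an ordinary circuit of polynomial size defines a superset of $W$ with at most $\mathrm{poly}(s)|W|$ elements.*

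*Proof.* Let $r=\lceil\log|W|\rceil+2$. The set of all pairs $(R,Rw)$ with $w\in W$ has density at most $1/4$ and a small $\Sigma_k$-circuit. Its superset $B$ given by $Sup_k$ $\varepsilon$-pins every $w\in W$, for an inverse polynomial $\varepsilon$.

Apply Lemma 6. Let $Enc(w)=(a,R_aw)$ for the first $a$ with $F_a^B(R_aw)=w$, and let $Dec(a,b)=F_a^B(b)$. Use default values where these are undefined. The superset is $\{w\mid Dec(Enc(w))=w\}$, which has at most $2^d$ elements. ∎

For Horn problems, one can now decode every code and discard the non-solutions. This is efficient in total, but there may be long runs of useless codes. We remove them by combining Lautemann's covering by translates [21] with hashing.

**Theorem 4.** *Assume $E_{NP}$ or $E_{PH}$. Every Horn problem of abduction has a best-first successor circuit of polynomial size.*

*Proof.* It suffices to treat the set $W$ of explanations of one cardinality. The at most $|H|+1$ resulting lists are then joined by storing their first entries.

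Assume that $W$ is nonempty. It has a small ordinary circuit, and Lemmas 5 and 7 apply. The set of codes

$$U=\{u\in\{0,1\}^d\mid Dec(u)\in W,\ Enc(Dec(u))=u\}$$

is in bijection with $W$, has a small circuit, and has density at least $1/p$ for a polynomial $p$.

Let $t$ be the least power of two with $t\ge(d+1)p$. There are $s_1,\dots,s_t\in\{0,1\}^d$ such that every $c\in\{0,1\}^d$ has $c\oplus s_a\in U$ for some $a$. Indeed, a random choice fails with probability at most $2^de^{-t/p}<1$.

Let $\Lambda=t^2(d+1)$, and draw $f:\{0,1\}^d\to\{1,\dots,t\}$ from a $\Lambda$-wise independent family. Order the *positions* $(c,a)$ lexicographically. Place each $u\in U$ at position $(u\oplus s_{f(u)},f(u))$. Position $(c,a)$ can only hold $u=c\oplus s_a$, and does so exactly when $u\in U$ and $f(u)=a$. This can be tested efficiently.

Consider $\Lambda$ consecutive values of $c$. Each has some $c\oplus s_a$ in $U$, and an element of $U$ arises from at most $t$ values of $c$. We thus obtain $t(d+1)$ distinct elements. Independently, each is placed in this interval with probability at least $1/t$. The interval is therefore empty with probability at most $e^{-(d+1)}$. There are at most $2^d$ intervals, so some $f$ leaves none empty. Fix it.

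Given an explanation, the circuit computes its code and position. It then scans the following $(\Lambda+1)t$ positions. It either meets an occupied one, whose content it decodes, or reaches the end of the list. ∎

For arbitrary theories, a decoded set must still be checked for consistency and entailment. The next lemma makes these checks cheap in total, although single checks may take exponential time.

**Lemma 8.** *Assume $Sup_2$. Let a nondeterministic circuit of size $s$ define $L\subseteq\{0,1\}^d$. From suitable data of size polynomial in $s$, a fixed algorithm decides every $x\in\{0,1\}^d$ in polynomial space. The sum of its running times is at most $2^d\,\mathrm{poly}(s)$.*

*Proof.* Assume that $L$ is nonempty and that witnesses have length $\ell\ge1$. Let $w_x$ be the first witness of $x\in L$. For $1\le r\le\ell$, the set

$$\{(x,R,Rw_x)\mid x\in L,\ R\text{ an }r\times\ell\text{ matrix}\}$$

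has density at most $2^{-r}$ and a small $\Sigma_2$-circuit. By Lemma 7, it is contained in a set $B_r$ with a small ordinary circuit and density at most $p2^{-r}$, where $p\ge1$ is polynomial in $s$.

Fix a sample that estimates the density of $B_r(x,\cdot,\cdot)$ within $1/8$ for all $x$. Call $x$ *$r$-good* if the estimate is at most $5/8$.

If $x$ is not $r$-good, this density exceeds $1/2$. Such inputs form a fraction at most $2p2^{-r}$. If $x\in L$ is $r$-good, then $B_r(x,\cdot,\cdot)$ $\frac14$-pins $w_x$. For each $r$, store $B_r$, the sample, and the circuits that Lemma 6 gives for these pairs.

On input $x$, find the least $r$ for which it is good. Try all the circuits $F_a$ on all $r$-bit strings, with oracle $B_r(x,\cdot,\cdot)$, and answer "yes" exactly when a witness is found. If $x$ is good for no $r$, try all $2^\ell$ witnesses. The answer is correct and the space is polynomial.

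Level $r$ costs $2^r\mathrm{poly}(s)$ and is used by a fraction at most $4p2^{-r}$ of the inputs. The exhaustive search is used by a fraction at most $2p2^{-\ell}$. Summing gives the bound. ∎

It remains to turn total time into delay without storing the explanations. This is done by the geometric amortization of Capelli and Strozecki [7], which is simple in this setting.

**Theorem 5.** *Assume $E_{PH}$. Every problem of abduction has a data structure of polynomial size from which a fixed algorithm outputs a best-first list with polynomial delay and polynomial space. In particular, next-best search is compilable.*

*Proof.* The cardinalities are handled in increasing order. Fix one for which explanations exist. Split its explanations into lexicographic intervals $W_0,\dots,W_J$, with $|W_j|=2^j$ for $j<J$ and $1\le|W_J|\le2^J$. Then $J\le|H|$. With its end points stored, each $W_j$ has a small $\Sigma_2$-circuit. Lemmas 5 and 7 give it an encoding with $2^d\le2^j\mathrm{poly}(|P|)$ codes.

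Process $j$ goes through all these codes $u$ and computes $A=Dec(u)$. It outputs $A$ if $Enc(A)=u$, if $A$ has the right cardinality and lies between the end points, and if $A$ is an explanation. The last condition is decided by applying Lemma 8 to the two sets

$$\{u\mid Dec(u)\cup\{T\}\text{ is consistent}\},\qquad\{u\mid Dec(u)\cup\{T,\neg\textstyle\bigwedge M\}\text{ is consistent}\}.$$

Thus process $j$ outputs each element of $W_j$ once. It uses polynomial space and at most $p2^j$ steps, for a polynomial $p$ in $|P|$ that does not depend on $j$.

Run the processes in rounds. A round resumes processes $J,J-1,\dots,0$ in this order, for $p$ steps each, and ends as soon as one produces an output. A round takes polynomial time, and the saved states take polynomial space.

Suppose that a round gives no output although some explanation is still pending. Let $j$ be least such that process $j$ has a pending output. The processes below $j$ have produced $2^j-1$ outputs, in as many earlier rounds. In each of those rounds, and in the current one, process $j$ ran for $p$ full steps. It has therefore run for at least $p2^j$ steps and has finished, a contradiction. So every round gives an output until the list for this cardinality is complete. ∎

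Theorems 4 and 5 also hold if only the minimal explanations are wanted, as for the other-best solutions of [24]. For cardinality, keep the first nonempty class. For inclusion, an explanation is minimal exactly when removing any one hypothesis destroys entailment. This condition is polynomial for Horn theories. In general it is in NP, and can be added to the consistency test.

## 6 Conclusions

This article has studied whether a polynomial amount of information, gathered once, suffices to keep finding explanations. For methods that pass from one explanation to another without memory, the answer for arbitrary theories is negative unless the polynomial hierarchy collapses. For methods with memory, it is negative if super-bits exist, and positive if the hierarchy is easy on average. Search therefore behaves differently from verification, whose non-compilability follows from worst-case assumptions alone.

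The Horn results use only two facts: solutions can be checked in polynomial time, and they can encode the inputs accepted by any circuit. Both hold for the models of CNF formulae, by introducing a variable for each gate. If super-bits exist, no representation supporting output-polynomial model enumeration is therefore polynomially as succinct as CNF, even if it supports no other query. Under $E_{NP}$ or $E_{PH}$, successor circuits are such a representation. This complements the known limits on compiling propositional entailment [5, 22].

Several questions remain open.

- Theorem 1 does not cover rules that combine two known explanations into a new one. Their derivations branch, and Lemma 2 no longer gives short certificates.
- The lower bounds with memory assume hardness for nondeterministic circuits that may err, while the upper bounds assume easiness for deterministic circuits that may not. We have no exact characterization between the two.
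- The exponent $1/4$ in Theorem 3 comes from the range of the scores in Lemma 4. We do not know whether it can be raised to 1, the value at which the whole list can be stored.
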